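# How Much Missing Data Can an MMD Test Tolerate? Sharp Thresholds and a Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sample test remains valid under arbitrary missingness if it rejects only when every imputation leads to rejection. We determine how much missing data the Maximum Mean Discrepancy (MMD) test tolerates when this rule is applied exactly. With unlimited data, it reaches the largest missing proportion $s^*$ that any valid test can handle. With $n$ observations in $\mathbb R^d$ and the Laplacian kernel, its power jumps from one to zero at $s^*-Cn^{-2/(2d+3)}$, and we identify $C$. For Gaussian mean shifts, a test based on half-spaces comes within order $n^{-1/2}$ of $s^*$. In contrast, no fixed bounded kernel, and no translation-invariant kernel tuned to $n$, comes closer than order $n^{-2/(d+3)}$. This exponent is sharp. Missing data therefore remove the dimension-free rate that MMD has on complete data.

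## 1 Introduction

The MMD test [2] is a standard way to compare two samples. With complete data in any fixed dimension, it detects a Gaussian mean shift of size $\varepsilon$ from order $\varepsilon^{-2}$ observations.

Zeng, Adams and Bodenham [1] adapted the test to data with an unknown missingness mechanism. Their procedure, MMD-Miss, bounds the statistic over all imputations using the Laplacian kernel. In their simulations it typically keeps its power with 5% to 10% of the data missing. Their bounds need not be attained, so it is unclear how much better any procedure of this kind could do.

We study the best such procedure, the **exact test**, which rejects if and only if the MMD permutation test rejects for every imputation. We ask what proportion of missing observations it tolerates at sample size $n$, and how this depends on the kernel.

Suppose the two laws are at total variation distance $V$, and each observation is lost independently with probability $s$. The analyst does not know this mechanism. No valid test has power above its level once $s\ge s^*=V/(1+V)$, and we show that the exact test is consistent for every $s<s^*$. For $N(0,1)$ against $N(1,1)$, this limit is 27.7%.

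The limit is approached slowly. For Gaussian mean shifts with unknown direction and centre, our results are as follows.

| Test | Required gap $s^*-s$ |
|---|---|
| Best valid test | order $n^{-1/2}$ |
| MMD, best kernel | $n^{-2/(d+3)}$, up to an arbitrarily small power |
| MMD, Laplacian kernel of [1] | $(C+o(1))\,n^{-2/(2d+3)}$ |
| MMD, Gaussian kernel | at least order $1/\log n$ |

**The source of the loss.** The first rate is attained by a test that also guards against every imputation, so this rule alone does not explain the loss. Near $s^*$, only functions close to a step can certify a difference for all imputations. A single Hilbert norm cannot be small on all the steps that might be needed.

## 2 Background

**Related Work.** Worst-case treatment of missing values is classical in partial identification [6]. For MMD, [1] proves Type I error control and examines power by simulation. Schrab and Kim [3] show that, with $r$ corrupted observations, the minimax MMD separation has order $\max(n^{-1/2},r/n)$. This holds up to constants, so it does not describe the neighbourhood of $s^*$.

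Álvarez-Esteban et al. [4] relate trimming to total variation and show that excess trimming removes sampling noise from the Wasserstein distance. Theorem 1 below finds a related effect at the boundary itself. Inouzhe Valdes [5] uses trimmed kernel witnesses to certify a total variation level. The role of total variation is therefore known. Our contributions are the zero–one law, the threshold constant and the optimal exponent over kernels.

Two proof ideas are borrowed. The rescaling for Theorem 2 is standard for transition layers [9]. The averaging over ridge functions for Theorem 3 follows ideas in [7, 8].

**Missingness Mechanisms.** There are two independent samples in $\mathbb R^d$, each with $n$ rows. A row is either observed or wholly missing. A test is *valid* if it has level $\alpha\in(0,1)$ whenever the two complete-data laws agree, whatever the mechanism.

To study power, we take the rows of each sample, together with their missingness indicators, to be i.i.d. Let $p,q$ be the sub-densities of the observed values, each of mass $1-s$. This allows data missing not at random. A *completion* of $p$ is a probability measure $P'\ge p$. Put
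$$u=p-q,\qquad \varepsilon=\int (p\vee q)-1=\int u_+-s .$$
A common completion exists exactly when the *margin* $\varepsilon$ is at most zero. If $p=(1-s)f_1$ and $q=(1-s)f_2$, then $\varepsilon=(1+V)(s^*-s)$.

**Maximum Mean Discrepancy.** Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$. Write $\xi(x)=k(x,\cdot)$ and $\mu(P)=\int\xi\,dP$, and let $C_P$ be the covariance operator of $\xi$ under $P$. Define
$$D=\inf\{\|\mu(P')-\mu(Q')\|:\ P',Q'\text{ are completions of }p,q\}.$$

We call $k$ *standard* if $k(x,y)=\int e^{i\omega\cdot(x-y)}S(\omega)\,d\omega$ for a positive even probability density $S$. Then $\mathcal H\subset C_0(\mathbb R^d)$, and $\mu$ is injective on finite signed measures. The Matérn kernels, the Gaussian kernel $e^{-\beta\|x-y\|_2^2}$ and the Laplacian kernel $e^{-\beta\|x-y\|_1}$ are standard.

**Permutation Test.** For imputed samples, put
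$$Z=(2n)^{-1/2}\sum_{i=1}^n\{\xi(x_i)-\xi(y_i)\}.$$
Given the pooled sample, the unbiased MMD statistic is an increasing affine function of $\|Z\|^2$. The two statistics therefore have the same permutation $p$-value, which we compute from all permutations.

The exact test rejects if this $p$-value is at most $\alpha$ for every imputation. It is valid because the true values form one imputation. Any procedure that bounds these $p$-values from above rejects only when the exact test does.

Finally, for a covariance operator $C$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, write $W(C)=\sum_j\lambda_jN_j^2$. We use the same independent standard normal variables $N_j$ for every $C$.

## 3 The Power of the Exact Test

Our first result reduces the power of the test to the population quantity $D$.

**Theorem 1.** *Let $k$ be standard.*

*(i) Fix $p,q$. If $\varepsilon>0$, the power of the exact test tends to one. If $\varepsilon\le0$, every valid test has power at most $\alpha$.*

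*(ii) Let $p_n\to p$ and $q_n\to q$ in $L^1$. Suppose $(p,q)$ has margin zero, and the supports of the measures $u_+dx$ and $u_-dx$ intersect. Let $D_n$ be the value of $D$ for $(p_n,q_n)$, and let $w_\alpha$ be the $(1-\alpha)$-quantile of $W(C_{p\vee q})$. Then the power of the exact test tends to*
$$1\quad\text{if }\liminf nD_n^2>2w_\alpha,\qquad\qquad 0\quad\text{if }\limsup nD_n^2<2w_\alpha .$$

The proof is in Appendix A.2. On complete data, local power rises continuously from $\alpha$ to one. Here it jumps, because the least favourable imputation cancels the sampling noise to first order.

We now locate the jump for the Laplacian kernel. Let $f_1,f_2$ be smooth densities whose mass outside the ball of radius $R$ decays exponentially in $R$. Assume that $\nabla(f_1-f_2)\ne0$ on $\Sigma=\{f_1=f_2\}$, and that one of the following holds:

- $\Sigma$ is compact;
- the laws are $N(m_1,I)$ and $N(m_2,I)$, and no coordinate of $m_1-m_2$ is zero.

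These cases include the Gaussian scale and location alternatives of [1]. Let $\nu(y)$ be the unit normal to $\Sigma$ pointing into $\{f_1>f_2\}$, and define
$$\gamma=\frac2{2d+1},\qquad g(y)=(1-s^*)|\nabla(f_1-f_2)(y)|,\qquad B(y)=(2\beta)^{-d}\prod_{j=1}^d\nu_j(y)^2,$$
$$J_d=\inf_{F:\mathbb R\to[0,1]}\int\Big(|t|\,\big|F(t)-1_{t>0}\big|+F^{(d)}(t)^2\Big)dt,\qquad K=J_d\int_\Sigma g^{1-\gamma}B^\gamma\,dy .$$
Here $F^{(d)}$ is a weak derivative and $dy$ is surface measure.

**Theorem 2.** *Let $p_n=(1-s_n)f_1$ and $q_n=(1-s_n)f_2$, where $s_n<s^*$ and $s_n\to s^*$. With the Laplacian kernel, the power of the exact test tends to one if $\liminf n\varepsilon_n^{d+3/2}>A$, and to zero if $\limsup n\varepsilon_n^{d+3/2}<A$, where*
$$A=w_\alpha\,\frac{2d+1}{4}\Big(\frac{2d+3}{2d+1}\Big)^{d+3/2}K^{d+1/2}\in(0,\infty).$$
*In particular, if $d=1$ and the densities cross once, then $A=15\,w_\alpha\sqrt g/(16\sqrt2\,\beta)$.*

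Appendix A.3 gives the proof. The tolerated proportion of missing rows is thus
$$s^*-\frac{1+o(1)}{1+V}\Big(\frac An\Big)^{2/(2d+3)} .$$

## 4 Testing with Other Kernels

Other kernels are suggested in [1] as an extension of MMD-Miss. We now determine how much they can gain. Fix $\Delta>0$ and consider the laws
$$N\big((c+\Delta/2)\theta,I\big)\quad\text{and}\quad N\big((c-\Delta/2)\theta,I\big),\qquad |\theta|=1,\ |c|\le1. \tag{1}$$
Rows are lost independently with probability $s_n<s^*$, where $s_n\to s^*$. The margin $\varepsilon_n$ does not depend on $(\theta,c)$.

The kernel may now depend on $n$, $s_n$ and $\Delta$. Let $\xi_n$ be its feature map and put $v_n=\operatorname{tr}C_{N(0,I)}$. We require $v_n>0$ and, for some constant $M$,
$$\|\xi_n(x)-\xi_n(0)\|^2\le Mv_n(1+|x|^2)\quad\text{for all }x,n. \tag{2}$$

Every fixed bounded kernel with positive variance satisfies (2). So does *every* sequence of nonconstant continuous translation-invariant kernels, with $M=7$. Indeed, for spectral measure $\Lambda$, the left side is at most $4(1+|x|^2)\int(1\wedge|\omega|^2)\,d\Lambda$, while $v_n=\int(1-e^{-|\omega|^2})\,d\Lambda$. All deterministic bandwidth sequences and mixtures of bandwidths are therefore covered.

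**Theorem 3.** *Assume (2) and $n\varepsilon_n^{(d+3)/2}\to0$. Then the power of the exact test against (1), averaged over uniformly distributed $\theta$ and $c$, is at most $\alpha+o(1)$.*

The proof, in Appendix A.4, constructs one imputation rule that works for all these kernels. The next theorem shows that the exponent is sharp and supplies the remaining rows of the table.

**Theorem 4.** *For each $(\theta,c)$ in (1), the following hold.*

*(i) If $n\varepsilon_n^2\to0$, every valid test has power at most $\alpha+o(1)$. One valid test, not depending on $(\theta,c)$, has power tending to one whenever $n\varepsilon_n^2\to\infty$.*

*(ii) For each $\delta>0$, the exact test with the Matérn kernel of smoothness $\delta/2$ has power tending to one if $n\ge\varepsilon_n^{-(d+3)/2-\delta}$.*

*(iii) For a fixed Gaussian kernel, there is $\kappa>0$ such that the power of the exact test tends to zero if $n\le e^{\kappa/\varepsilon_n}$.*

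See Appendix A.5 for the proof.

## 5 Conclusion

An MMD test that accounts for every imputation eventually tolerates as much missing data as any valid test. For Gaussian shifts at margin $\varepsilon$, however, it needs order $\varepsilon^{-(d+3/2)}$ observations with the Laplacian kernel, although order $\varepsilon^{-2}$ is possible. Tighter bounds on the statistic cannot improve this. A rougher isotropic kernel can bring the exponent arbitrarily close to $(d+3)/2$, and no kernel satisfying (2) can go below it.

**Limitations.** The results are asymptotic, with fixed dimension, equal sample sizes and wholly missing rows. They do not cover kernels or bandwidths learned from the data. We use the exact test as a benchmark and give no algorithm for computing it.

## Overview of Appendix

Appendix A.1 gives a Gaussian approximation that is uniform over kernels. Appendices A.2 to A.5 prove Theorems 1 to 4.

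## A Mathematical Details

### A.1 Gaussian Approximation

**Lemma 1.** *Fix $M<\infty$. The convergence in (a) and (b) is uniform over all separable Hilbert spaces and all inputs satisfying the stated bounds.*

*(a) Let $\eta_1,\dots,\eta_{2n}$ be independent and centred, with $(2n)^{-1}\sum E\|\eta_i\|^3\le M$. Let $T=(2n)^{-1/2}\sum\eta_i$. The Lévy distance between the laws of $\|T\|^2$ and $W(\operatorname{Cov}T)$ tends to zero.*

*(b) Let $z_1,\dots,z_{2n}$ be fixed vectors with mean $\bar z$, empirical covariance $\hat C$ and $(2n)^{-1}\sum\|z_i-\bar z\|^3\le M$. Let $\sigma$ be uniform among sign vectors with sum zero. The Lévy distance between the laws of $\|(2n)^{-1/2}\sum\sigma_iz_i\|^2$ and $W(\hat C)$ tends to zero.*

*(c) $W(C)-W(C')$ has mean $\operatorname{tr}C-\operatorname{tr}C'$ and variance at most $2\|C-C'\|_{\rm HS}^2$.*

*Proof.* (a) For smooth compactly supported $\phi$, the map $x\mapsto\phi(\|x\|^2)$ has third derivative bounded independently of the dimension. Lindeberg's replacement of each $\eta_i$ by a Gaussian vector with the same covariance changes $E\phi(\|T\|^2)$ by $O_\phi(Mn^{-1/2})$. Both laws have uniformly bounded means, so the claim follows.

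(b) We use Hájek's coupling [10]. Assume $\bar z=0$. Draw independent signs $\sigma'_i$, and obtain $\sigma$ by flipping a uniformly chosen set $I$ of $|\sum\sigma_i'|/2$ majority signs. Given its size, $I$ is a uniform subset of the indices. Hence
$$E\Big\|\sum(\sigma_i-\sigma_i')z_i\Big\|^2\le4E|I|\operatorname{tr}\hat C=O(\sqrt n).$$
Now apply (a) to $\sigma_i'z_i$.

(c) The mean is immediate. The variance is $2\sum(\lambda_j-\lambda'_j)^2$, and the Hoffman–Wielandt inequality applies. ∎

### A.2 Proof of Theorem 1

The differences $\mu(P')-\mu(Q')$ form a convex set. The dual formula for its distance from the origin gives $D=\sup_{\|f\|\le1}G(f)$, where
$$G(f)=\int uf-s\operatorname{osc}f=\varepsilon\operatorname{osc}f-\int u_+(\sup f-f)-\int u_-(f-\inf f). \tag{3}$$
Here $\operatorname{osc}f=\sup f-\inf f$, and the second equality uses $\int u_\pm=s+\varepsilon$.

Let $\hat P,\hat Q$ put mass $1/n$ on each observed value, and let $\hat s_1,\hat s_2$ be the missing proportions. In the same way, the infimum of the MMD over completions of $\hat P,\hat Q$ is
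$$\hat D=\sup_{\|f\|\le1}\hat G(f),\qquad \hat G(f)=\hat Pf+\hat s_1\inf f-\hat Qf-\hat s_2\sup f .$$
Every imputation satisfies $\|Z\|^2\ge n\hat D^2/2$. The permutation mean of $\|Z\|^2$ is at most 2, so Markov's inequality gives
$$p\text{-value}>\alpha\ \Longrightarrow\ \|Z\|^2\le2/\alpha. \tag{4}$$

**Lemma 2.** *Suppose sub-probability measures $P_n,Q_n$ converge weakly to $p,q$, and have completions with $\|\mu(P_n')-\mu(Q_n')\|\to0$. Then $\varepsilon\le0$. If $\varepsilon=0$, both completions converge weakly to $p\vee q$.*

*Proof.* Take vague limits along any subsequence. They have equal embeddings because $\mathcal H\subset C_0$, so they coincide. The common limit dominates $p\vee q$ and has mass at most one. If $\varepsilon=0$, it equals $p\vee q$ and no mass escapes. ∎

**Part (i).** If $\varepsilon>0$, Lemma 2 gives $D>0$. Also $|\hat D-D|\le\sup_{\|f\|\le1}|\hat G(f)-G(f)|=O_P(n^{-1/2})$. Consistency follows from (4).

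If $\varepsilon\le0$, choose a probability density $r\ge p\vee q$. Draw both samples from $r$, and observe their values with probabilities $p/r$ and $q/r$. This null model produces the given observed data.

**Part (ii), Step 1: the noise disappears.** Write $G_n$ for (3) at $(p_n,q_n)$, and $G$ for (3) at $(p,q)$. We first claim that for each $\delta>0$ there is $\eta>0$ with
$$\|f\|\le1,\quad G(f)\ge-\eta\quad\Longrightarrow\quad\|f\|_\infty\le\delta. \tag{5}$$
Let $x_0$ belong to both supports. The unit ball of $\mathcal H$ is equicontinuous, so its members all satisfy $|f-f(x_0)|\le\delta/4$ on some neighbourhood of $x_0$. This neighbourhood has positive mass under both $u_+$ and $u_-$. For small $\eta$, formula (3) with $\varepsilon=0$ therefore forces $\sup f-f(x_0)\le\delta/2$ and $f(x_0)-\inf f\le\delta/2$. Since $f$ vanishes at infinity, (5) follows.

Next,
$$\sqrt n(\hat G-G_n)(f)=\langle T_n,f\rangle+\sqrt n(\hat s_1-s_n)\inf f-\sqrt n(\hat s_2-s_n)\sup f, \tag{6}$$
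where $T_n=\sqrt n\,\mu(\hat P-p_n-\hat Q+q_n)$. For any orthogonal projection $\Pi$,
$$E\|(I-\Pi)T_n\|^2\le\int\|(I-\Pi)\xi\|^2(p_n+q_n).$$
Together with the $L^1$ convergence, this shows that $(T_n)$ is tight in $\mathcal H$.

Finite combinations of kernel sections are dense in $\mathcal H$. Hence $\sup\{|\langle T,f\rangle|:\|f\|\le1,\|f\|_\infty\le\delta\}$ tends to zero with $\delta$, uniformly for $T$ in a compact set. The last two terms of (6) are $\delta\,O_P(1)$ on the same class.

Both $\hat G$ and $G_n$ converge to $G$ uniformly on the unit ball, in probability, and their suprema are nonnegative. By (5), with probability tending to one both suprema may be restricted to $\|f\|_\infty\le\delta$. Letting $\delta\downarrow0$ gives
$$\sqrt n(\hat D-D_n)\to0\quad\text{in probability}. \tag{7}$$
By the subsequence principle, we may assume that (7) and the weak convergence of $\hat P,\hat Q$ to $p,q$ hold almost surely.

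**Step 2: the critical value.** Consider any sequence of imputations with $\|Z\|$ bounded. By Lemma 2, the pooled empirical law converges weakly to $p\vee q$. Since $\xi$ is bounded and continuous, the pooled covariance converges to $C_{p\vee q}$ in Hilbert–Schmidt norm, and its trace converges too.

By Lemma 1, the permutation law converges to that of $W(C_{p\vee q})$. The limiting distribution function is continuous and strictly increasing on $[0,\infty)$.

Suppose $\liminf nD_n^2>2w_\alpha$. If imputations with $p$-value above $\alpha$ existed for infinitely many $n$, they would have bounded $\|Z\|$ by (4). By (7), they would also have $\liminf\|Z\|^2>w_\alpha$. This contradicts the convergence just proved.

**Step 3: rounding a completion.** Suppose $\limsup nD_n^2<2w_\alpha$. Choose completions $\hat P+\hat s_1a_n$ and $\hat Q+\hat s_2b_n$ with MMD at most $\hat D+1/n$. The probability measures $a_n,b_n$ are tight, by Lemma 2 and because $s=\int u_+>0$.

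Fix $\eta>0$. Choose $L$ disjoint sets, on each of which $\xi$ varies by at most $\eta$, whose union has $a_n$-mass at least $1-\eta$ for all $n$. Let $m=n\hat s_1$. Split $a_n$ into $m$ measures of mass $1/m$, going through these sets in order. All but at most $L+1+\eta m$ of the pieces lie within a single set.

Draw one point independently from each normalised piece. The average of their features has mean $\mu(a_n)$ and variance at most
$$\{m\eta^2+L+1+\eta m\}/m^2 .$$
Since $\eta$ is arbitrary, some choice of $m$ points approximates $\mu(a_n)$ within $o(n^{-1/2})$. Treat $b_n$ likewise. The resulting imputation has $\|Z\|^2\le nD_n^2/2+o(1)$. By Step 2, its $p$-value eventually exceeds $\alpha$. ∎

### A.3 Proof of Theorem 2

The norm for the Laplacian kernel is
$$\|f\|^2=(2\beta)^{-d}\sum_{I\subset\{1,\dots,d\}}\beta^{2(d-|I|)}\int|\partial_If|^2,\qquad\partial_I=\prod_{j\in I}\partial_j. \tag{8}$$
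Call $(f,m)$ *admissible* if $f\in\mathcal H$, $m\in\mathbb R$ and $m\le f\le m+1$. With $u=(1-s^*)(f_1-f_2)$, define
$$L(f,m)=\int|u|\,\big|f-m-1_{u>0}\big|,\qquad \mathcal E(\lambda)=\inf_{\text{admissible}}\{L(f,m)+\lambda\|f\|^2\}.$$
We will show that
$$\mathcal E(\lambda)\sim K\lambda^\gamma\quad\text{as }\lambda\downarrow0. \tag{9}$$
Put $h=\lambda^{1/(2d+1)}$, so that $\lambda^\gamma=h^2$.

**Lower bound.** Take admissible pairs $(f_h,m_h)$ of cost $O(h^2)$. Near $\Sigma$, use the coordinates $x=y+h\tau\nu(y)$, and set $F_h(y,\tau)=f_h(x)-m_h$. Along a subsequence, $F_h$ converges weak-* on compact subsets of $\Sigma\times\mathbb R$ to some $F$ with values in $[0,1]$.

Locally uniformly, $dx=(1+o(1))h\,dy\,d\tau$ and $|u(x)|/h\to g(y)|\tau|$. The quantity $|F_h-1_{\tau>0}|$ is affine in $F_h$ on each side of $\Sigma$. So the rescaled loss converges on compact sets.

Also, $h\partial_j$ equals $\nu_j(y)\partial_\tau$ plus $h$ times a tangential derivative with coefficients smooth in $(y,h\tau)$. Therefore
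$$h^d\partial_1\cdots\partial_df_h\to\Big(\prod_j\nu_j\Big)\partial_\tau^dF$$
in distributions. The left side is bounded in $L^2_{\rm loc}$ by (8). Weak lower semicontinuity, followed by exhaustion by compact sets, gives
$$\liminf h^{-2}\{L(f_h,m_h)+\lambda\|f_h\|^2\}\ge\int_\Sigma\!\int\Big(g|\tau|\,|F-1_{\tau>0}|+B(\partial_\tau^dF)^2\Big)d\tau\,dy .$$
Where $B>0$, rescaling $\tau$ by $(B/g)^{1/(2d+1)}$ shows that the inner integral is at least $J_dg^{1-\gamma}B^\gamma$. This proves the lower bound in (9).

**Upper bound.** The infimum defining $J_d$ may be restricted to smooth $F$ that equal $1_{t>0}$ outside a compact set. Indeed, finite cost puts $F-1_{t>0}$ in $L^2$, and hence in $H^d$, on both half-lines $|t|>1$. Cutting off this difference far away and then mollifying $F$ approximates the cost and preserves $0\le F\le1$.

Fix such an $F$ and $\eta>0$, and put $w=((B+\eta)/g)^{1/(2d+1)}$. Define a function equal to $F(t/(hw(y)))$ at $x=y+t\nu(y)$ in the transition layer, and to $1_{u>0}$ elsewhere. Multiply it by a smooth cutoff at radius $R=\log^2(1/h)$, and call the result $f$. Then $(f,0)$ is admissible, and the cutoff adds $o(h^2)$ to the loss. Thus
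$$h^{-2}L(f,0)\to\int_\Sigma gw^2\,dy\int|t|\,|F-1_{t>0}|\,dt .$$
For the Gaussian shift, dominated convergence applies because $|u(y+t\nu)|\le Cg(y)|t|$ and $gw^2=g^{1-\gamma}(B+\eta)^\gamma$ is integrable.

Expand the derivatives in (8). The term with $d$ factors $(hw)^{-1}$ contributes at most
$$(1+o(1))\,h^{1-2d}\int_\Sigma Bw^{1-2d}\,dy\int(F^{(d)})^2 .$$
In both cases of the theorem, $w$ is bounded below and the derivatives of $\log w$ grow at most polynomially. Every other term therefore has squared $L^2$ norm $O(R^C(1+h^{3-2d}))=o(h^{1-2d})$.

Since $Bw^{1-2d}\le gw^2$, we find that $\limsup h^{-2}\mathcal E(\lambda)$ is at most the cost of $F$ times $\int_\Sigma g^{1-\gamma}(B+\eta)^\gamma$. Optimising $F$ and letting $\eta\downarrow0$ proves (9).

We also have $K>0$. If $J_d$ were zero, a limit of minimising functions would be $1_{t>0}$ and would have zero $d$th derivative, which is impossible. The function $B$ is not identically zero: this is assumed for the Gaussian shift, and a compact hypersurface has a normal line in every direction.

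**From $\mathcal E$ to $D_n$.** Let $L_n=\frac{1-s_n}{1-s^*}L$. Every admissible pair satisfies
$$\varepsilon_n-L_n(f,m)=\int(p_n-q_n)f-s_n\le G_n(f)\le D_n\|f\| .$$
The first inequality is an equality when $\operatorname{osc}f=1$. Normalise near-maximisers of $G_n(f)/\|f\|$ in this way. For fixed $n$ their norms are bounded, since $G_n(f)\le\varepsilon_n$ and $D_n>0$. Hence $\varepsilon_n=\inf\{L_n+D_n\|f\|\}$.

Now use $D_n\|f\|=\inf_{\lambda>0}\{\lambda\|f\|^2+D_n^2/(4\lambda)\}$. Formula (3) gives $D_n\le2\varepsilon_n\to0$, and $\mathcal E$ is nondecreasing. So (9) yields
$$\varepsilon_n\sim\inf_{\lambda>0}\Big\{K\lambda^\gamma+\frac{D_n^2}{4\lambda}\Big\},\qquad\text{that is,}\qquad D_n^2\sim4\gamma K^{-1/\gamma}\Big(\frac{\varepsilon_n}{1+\gamma}\Big)^{1+1/\gamma}.$$
Theorem 1(ii) now gives the stated value of $A$.

Finally, let $d=1$ and $r=3^{1/3}$. Restricting the integral in $J_1$ to $[-r,r]$ and integrating by parts bounds it below by
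$$\frac{r^2}2+\int_{-r}^r\Big(F'^2-\frac{r^2-t^2}2F'\Big)dt\ \ge\ \frac{3r^2}{10}.$$
Equality holds for the distribution function with density $(r^2-t^2)_+/4$. Thus $J_1=3^{5/3}/10$, and substitution gives the univariate formula. ∎

### A.4 Proof of Theorem 3

Translating or rescaling the feature map does not change the test. We may therefore assume $\xi(0)=0$, $v_n=1$ and $\|\xi(x)\|^2\le M(1+|x|^2)$. We suppress the index $n$. All constants are uniform in $n,\theta,c$.

**Step 1: completions with an oscillating difference.** Put $t=\theta\cdot x-c$. In model (1), $u$ has the sign of $t$, and for some $c_0>0$,
$$|u(x)|\ge c_0|t|e^{-|x|^2},\qquad (p\wedge q)(x)\ge c_0e^{-|x|^2}.$$
Choose an odd real Schwartz function $\psi$ with
$$\operatorname{supp}\hat\psi\subset\{1\le|r|\le2\},\qquad\int_0^\infty\psi>0,\qquad|\psi(\tau)|\le c_0|\tau|/2 .$$
A small multiple of $-\Psi'$ works, where $\hat\Psi$ is a nonzero, nonnegative, even bump function on that set. Define
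$$\rho(x)=he^{-|x|^2}\psi(t/h),\qquad\varepsilon_+=\int_{t>0}\rho,\qquad\varepsilon_-=-\int_{t<0}\rho .$$
Then $|\rho|\le|u|/2$ and $\varepsilon_\pm\asymp h^2$. Take $h=C_1\sqrt\varepsilon$, with $C_1$ large enough that $\varepsilon_\pm\ge\varepsilon$. The gap in the support of $\hat\psi$ gives $\varepsilon_+-\varepsilon_-=\int\rho=O(e^{-1/(4h^2)})$.

Let $\tilde\rho=(\varepsilon/\varepsilon_\pm)\rho$ on $\{\pm t>0\}$, and put
$$a=(u-\tilde\rho)1_{t>0},\qquad b=(\tilde\rho-u)1_{t<0}.$$
Each has mass $s$ and is at least $|u|/2$ on its half-space. For small $h$ we have $|\rho|\le p\wedge q$, so $a\le p$ and $b\le q$. The completions $P'=p+b$ and $Q'=q+a$ satisfy $P'-Q'=\tilde\rho$.

**Step 2: their MMD is small on average.** The function $\Phi(x)=e^{-|x|^2}\xi(x)$ is bounded in $L^2(\mathbb R^d;\mathcal H)$. As a function of $c\in\mathbb R$, the vector $\int\rho\xi$ has a Fourier transform whose norm at frequency $r$ is $h^2|\hat\psi(hr)|\,\|\hat\Phi(r\theta)\|$. Plancherel's theorem and polar coordinates give
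$$E_{\theta,c}\Big\|\int\rho\xi\Big\|^2\le Ch^4\int_{1/h\le|\omega|\le2/h}|\omega|^{1-d}\|\hat\Phi(\omega)\|^2d\omega\le Ch^{d+3}.$$
The embeddings of $\tilde\rho$ and $(\varepsilon/\varepsilon_+)\rho$ differ by $O(e^{-1/(5h^2)})$. Therefore
$$E_{\theta,c}\,n\|\mu(P')-\mu(Q')\|^2\le Cn\varepsilon^{(d+3)/2}\to0. \tag{10}$$

**Step 3: the added mass has variance.** Let $m_a,C_a$ and $m_b,C_b$ be the means and covariances of $\xi$ under $a/s$ and $b/s$. We claim that for each $\eta>0$ there is $\delta>0$ such that, for every $\theta$,
$$\operatorname{tr}C_a+\operatorname{tr}C_b\ge\delta \tag{11}$$
for all $c$ outside an interval of length $\eta$.

Let $\Omega$ be a ball about the origin of radius at least 2, and let $m$ be the Lebesgue average of $\xi$ over $\Omega$. Outside $\Omega$ we have $\|\xi-m\|^2\le4M(1+|x|^2)$. Fix $\Omega$ so large that this bound has standard Gaussian integral at most $1/2$ over $\Omega^c$. Since $v_n=1$,
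$$\inf_{m'\in\mathcal H}\int_\Omega\|\xi-m'\|^2dx=\int_\Omega\|\xi-m\|^2dx\ge\tfrac12 .$$

Suppose $c'\ge c+\eta$. The sets $\Omega\cap\{\theta\cdot x>c+\eta/3\}$ and $\Omega\cap\{\theta\cdot x<c'-\eta/3\}$ cover $\Omega$, and their intersection has volume bounded below in terms of $\eta$. The density $a$ for centre $c$ is bounded below on the first set. The density $b'$ for centre $c'$ is bounded below on the second.

Integration over the intersection bounds $\|m_a-m_{b'}\|^2$ by $C_\eta(\operatorname{tr}C_a+\operatorname{tr}C_{b'})$. Integration over the union then bounds $\int_\Omega\|\xi-m_a\|^2$ by an expression of the same form. For small $\delta$, inequality (11) therefore cannot fail at both $c$ and $c'$. This proves the claim.

By (10) and (11), it remains to bound the power along sequences $(\theta,c)$ for which (11) holds and $\sqrt n\|\mu(P')-\mu(Q')\|\to0$.

**Step 4: the imputation.** Independently mark each observed $x$ with probability $a(x)/p(x)$, and each observed $y$ with probability $b(y)/q(y)$. Fill the missing $x$-rows with copies of the marked $y$-values, in index order. If these run out, use fresh draws from $b/s$. Fill the missing $y$-rows in the same way, using the marked $x$-values and $a/s$.

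The two imputed samples are dependent, but each is i.i.d., with laws $P'$ and $Q'$ respectively. Put $\bar C=C_{(P'+Q')/2}$. Every moment of $\|\xi\|$ is uniformly bounded under these laws. By Chebyshev's inequality, the pooled covariance $\hat C$ satisfies $\|\hat C-\bar C\|_{\rm HS}\to0$ and $\operatorname{tr}(\hat C-\bar C)\to0$ in probability. By Lemma 1(b) and (c), the permutation law is within Lévy distance $o_P(1)$ of the law of $W(\bar C)$.

In the unpermuted statistic, every copy cancels its original. Only $O_P(\sqrt n)$ marked values and fresh draws are left unmatched. Given which rows are marked or missing, these are independent draws from $a/s$ or $b/s$. Replacing their features by $m_a$ or $m_b$ changes $Z$ by $O_P(n^{-1/4})$. Consequently
$$Z=(2n)^{-1/2}\sum_{i=1}^n(\zeta_i-\zeta_i')+o_P(1),$$
where the $2n$ independent vectors are defined by the status of their row:

| | Observed, unmarked | Marked | Missing |
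|---|---|---|---|
| $\zeta_i$ | $\xi(x_i)$ | $m_a$ | $m_b$ |
| $\zeta_i'$ | $\xi(y_i)$ | $m_b$ | $m_a$ |

Their means are $\mu(P')$ and $\mu(Q')$, so the normalised sum has mean tending to zero. By the law of total covariance, its covariance is
$$C_0=\tfrac12(C_{P'}+C_{Q'})-s(C_a+C_b)\ \preceq\ \bar C-s(C_a+C_b).$$
Lemma 1(a) shows that the law of $\|Z\|^2$ is within Lévy distance $o(1)$ of that of $W(C_0)$.

**Step 5: comparison.** By monotonicity of eigenvalues, $W(\bar C)-W(C_0)=\sum d_jN_j^2$ with $d_j\ge0$ and $\sum d_j\ge s\delta$. Hence, for $x>0$,
$$P\{W(\bar C)-W(C_0)\le x\}\le e\prod_j(1+2d_j/x)^{-1/2}\le e(1+2s\delta/x)^{-1/2}. \tag{12}$$

Choose $\eta_n\downarrow0$ that exceeds both Lévy distances with probability tending to one. Let $x_n$ be the $(1-\alpha-\eta_n)$-quantile of $W(\bar C)$. Outside an event of probability $o(1)$, rejection for this imputation implies $\|Z\|^2\ge x_n-\eta_n$. The rejection probability is thus at most
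$$P\{W(C_0)\ge x_n-2\eta_n\}+o(1)\le P\{W(\bar C)>x_n\}+P\{W(\bar C)-W(C_0)\le2\eta_n\}+o(1).$$
By (12), this is $\alpha+o(1)$. The exact test rejects only if the test for this imputation does. ∎

### A.5 Proof of Theorem 4

**(i)** At $s=s^*$, every valid test has power at most $\alpha$, by Theorem 1(i). The Kullback–Leibler divergence between the observed-data laws at $s_n$ and $s^*$ comes only from the missingness indicators, and is $O(n\varepsilon_n^2)$. Pinsker's inequality gives the first claim.

For the second, reject when
$$\sup_{H\text{ a half-space}}\{\hat P(H)-\hat Q(H)\}-\hat s_2>\frac{C_d}{\alpha\sqrt n}.$$
For every imputation, the left side is at most the largest discrepancy between the two empirical laws over half-spaces. Half-spaces form a VC class. So, under the null hypothesis, this discrepancy for the true data has mean at most $C_d/\sqrt n$ for a suitable $C_d$. Markov's inequality gives validity. Under (1), the choice $H=\{t>0\}$ makes the left side at least $\varepsilon_n-O_P(n^{-1/2})$.

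**(ii)** The Matérn norm is equivalent to that of $H^r(\mathbb R^d)$, with $r=(d+\delta)/2>1/2$. Write $x=y+(c+t)\theta$ with $y\perp\theta$. Take a smooth step $F$ as in Appendix A.3 and smooth cutoffs $\chi_1,\chi_2$, and put
$$f=\chi_1(y/R)\,\chi_2(t/R)\,F(t/h),\qquad R=\log(1/\varepsilon),\quad h=c_1\sqrt\varepsilon .$$
For small $c_1$, we have $\int|u|\,|f-1_{t>0}|\le Ch^2+o(\varepsilon)\le\varepsilon/2$. Hence $G_n(f)\ge\varepsilon/2$.

The factor depending on $t$ has Fourier transform $O(\min(R,|\omega|^{-1})(1+h|\omega|)^{-N})$ for every $N$. Therefore $\|f\|^2\le CR^Ch^{1-2r}$, and
$$D_n^2\ge C^{-1}R^{-C}\varepsilon^{(d+3)/2+\delta/2}.$$
So $nD_n^2\to\infty$, and Theorem 1(ii) applies.

**(iii)** By translation invariance, take $c=0$. The function $\rho$ of Appendix A.4 is then odd in $t$, so $\tilde\rho=(\varepsilon/\varepsilon_+)\rho$ and $D_n^2\le\int|\hat\rho|^2S$.

The transform $\hat\rho$ is a superposition, with bounded total weight, of the functions $e^{-|\omega-r\theta/h|^2/4}$ for $1\le|r|\le2$. It is therefore bounded, and it is $O(e^{-1/(16h^2)})$ on $|\omega|\le1/(2h)$. Outside this ball, the Gaussian spectral density $S$ has mass exponentially small in $h^{-2}$. Since $h^2\asymp\varepsilon_n$, we obtain $D_n^2=O(e^{-2\kappa/\varepsilon_n})$ for some $\kappa>0$. Then $nD_n^2\to0$, and Theorem 1(ii) applies. ∎
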